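\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Observation}{Observation}
\newtheorem{Remark}{Remark}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill\textbf{Q.E.D.}\medskip}

\begin{document}
\title{Limits of Active Sensing in Social Networks with Reciprocal Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The social RADAR of Wai, Scaglione and Leshem infers the relative trust among $n$ agents from steady states excited by stubborn agents. Its guarantee requires at least twice as many stubborn agents as the largest degree. This paper determines how far that number can be reduced, for noiseless data, when some or all pairs of agents are known to weigh each other equally. The answer is a graph parameter $\kappa$ that combines edge density with inverse toughness. Fewer than $\kappa+2$ stubborn agents never suffice, whatever the placement and the weights, even if the topology is known. Conversely, with $2k+O(\sqrt{k\log n}+\log n)$ stubborn agents placed without knowledge of the topology, almost every network with $\kappa\le k$ is identifiable among all networks with $\kappa\le k$. For fully reciprocal networks, the factor $2$, a logarithmic term and the restriction to almost all weights are each necessary. On Barab\'asi--Albert graphs with two or more edges per arriving agent and generic reciprocal weights, $O(\log n)$ stubborn agents suffice in probability. Order $\sqrt n$ are needed with one edge per agent, or without reciprocity. The results concern uniqueness: no efficient algorithm is claimed when the topology is unknown.
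\end{abstract}

\begin{IEEEkeywords}
DeGroot model, graph toughness, identifiability, preferential attachment, stubborn agents
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{O}{pinions} in a social network are easier to observe than the interactions that shape them. This makes it attractive to infer the network from settled opinions alone. Wai, Scaglione and Leshem \cite{WSL} proposed such a method for the DeGroot model \cite{DeGroot}. In their \emph{social RADAR}, stubborn agents prevent consensus, and the steady states of the other agents reveal how much each trusts its neighbors. The experimenter knows who listens to each stubborn agent, but not with what weight.

The main cost of the method is the number of stubborn agents. The guarantee in \cite[Theorem~1]{WSL} requires at least $2\Delta$ of them, where $\Delta$ is the largest degree. For this reason \cite[Remark~3]{WSL} singles out power law networks as difficult, and in a Barab\'asi--Albert (BA) graph \cite{BA} on $n$ agents, $\Delta$ is of order $\sqrt n$. The guarantees for related models also grow at least linearly in $\Delta$, whether they come from compressed sensing \cite{Hayden,RTD,survey} or from generic rank conditions \cite{HGB}. If all the weights are unrelated this is unavoidable, since a hub has $\Delta$ unknowns of its own.

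Many standard models, however, are \emph{reciprocal}: a tie has a single strength, felt at both ends. Examples are averaging on a weighted undirected graph \cite{GhS} and pairwise gossip \cite{Boyd}. Symmetry is known to help when both the inputs and the outputs of a linear system are measured, because an entry of a dense row can be read from the sparse row that shares it. This idea goes back to the estimation of sparse Hessians \cite{PT}. Li, Werner and Low \cite{LWL}, in the work closest to ours, use symmetry to learn power grids with high-degree nodes from voltages and currents. With known currents, uniqueness is a question about rigidity matrices \cite{Rin}; see also \cite{GrS}.

These results do not apply to the social RADAR, where the ``currents'' injected by the stubborn agents are unknown. An agent of low degree reveals its weights only up to a common factor. Reciprocity passes this factor from neighbor to neighbor, so one unknown factor remains for each connected piece left after the hubs are deleted. Only the equations at the hubs can determine these factors. We show that this obstruction and the edge density together determine the number of stubborn agents. They are measured by one parameter, the \emph{bridge density} $\kappa$. For noiseless data we prove the following.
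\begin{itemize}
\item Every network with at least one tie needs $\kappa+2$ stubborn agents, for all weights and all placements (Theorem~\ref{thm:low}). If the topology is known, fewer than $16\kappa+24$ suffice for almost all weights (Corollary~\ref{cor:known}).
\item If the topology is only known to satisfy $\kappa\le k$, then $2k+O(\sqrt{k\log n}+\log n)$ suffice for almost all weights. For fully reciprocal networks and $1\le k<n/2$, at least $\max\{2k+1,\log_2 n\}$ are necessary (Theorems~\ref{thm:up} and~\ref{thm:class}). A guarantee for \emph{all} weights needs $n-1$, already for $k=2$ (Proposition~\ref{prop:all}).
\item Consider reciprocal preferential attachment graphs with $\ell$ edges per agent, degree exponent $\gamma$ and generic weights. In probability, the number needed is $O(\log n)$ if $(\ell-1)(\gamma-2)\ge1$, and is an explicit power of $n$ otherwise (Theorem~\ref{thm:pa}).
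\end{itemize}
To our knowledge, these are the first identifiability guarantees for the social RADAR that allow fewer stubborn agents than the largest degree. They also show that sparser networks can be much harder to sense. With known topology, a reciprocal star needs $n$ stubborn agents. Once its leaves are joined by a path, $32$ suffice for almost all weights.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the bounds, and Section~\ref{sec:pa} applies them to scale-free networks. The proofs are in the appendices.

\textbf{\emph{Notation:}} We write $[n]=\{1,\dots,n\}$. The $i$th rows of $\bm X$ and $\bm A$ are $\bm x_i$ and $\bm a_i$, and $\bm e_s$ is the $s$th unit row vector. Logarithms are natural unless a base is shown. For random $Y_n$, the notation $Y_n=O_P(f_n)$ means that for each $\epsilon>0$ there is a constant $c>0$ with $\Pr(Y_n\le cf_n)\ge1-\epsilon$ for all large $n$. The symbols $\Omega_P$ and $\Theta_P$ are defined likewise.

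\section{Steady State Model}\label{sec:model}
There are $n$ ordinary agents, forming the set $V=[n]$, and $m$ stubborn agents. These numbers are called $n-n_s$ and $n_s$ in \cite{WSL}. A \emph{placement} assigns to each $i\in V$ a nonempty set $\Omega_i\subseteq[m]$ of stubborn agents. The placement is known.

A \emph{network} is a pair of nonnegative weight matrices $\bm C\in\mathbb R^{n\times n}$ and $\bm A\in\mathbb R^{n\times m}$, where $\bm C$ has zero diagonal and $A_{is}>0$ exactly when $s\in\Omega_i$. Both matrices are unknown. Let $\pi_i=\sum_jC_{ij}+\sum_sA_{is}$. The \emph{relative trust matrices} are given by
\[
D_{ij}=C_{ij}/\pi_i,\qquad B_{is}=A_{is}/\pi_i .
\]
Self-trust is omitted because it does not affect steady states \cite[Lemma~1]{WSL}.

If the stubborn agents hold opinions $\bm z$, the DeGroot update $\bm y\leftarrow\bm D\bm y+\bm B\bm z$ converges to $\bm X\bm z$, where
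\[
\bm X=(\bm I-\bm D)^{-1}\bm B .
\]
We call $\bm X$ the \emph{response}. It is determined by $m$ discussions with linearly independent $\bm z$, and further noiseless steady states add nothing. We have $\bm X\bm1=\bm1$, and $\bm X$ is the unique solution of the balance equations
\begin{equation}\label{eq:bal}
\sum_{j}C_{ij}(\bm x_j-\bm x_i)+\sum_{s\in\Omega_i}A_{is}(\bm e_s-\bm x_i)=\bm0,\qquad i\in V .
\end{equation}
These are the equations of a rubber band embedding \cite{LLW}. The sensing problem is to find $(\bm B,\bm D)$ from $\bm X$. Since $\bm B=(\bm I-\bm D)\bm X$, it is enough to find $\bm D$.

\subsection{Reciprocal Ties}
We fix a known set $\mathcal R$ of unordered pairs, and consider only networks with
\begin{equation}\label{eq:rec}
C_{ij}=C_{ji}\quad\text{for all }\{i,j\}\in\mathcal R .
\end{equation}
The common value may be zero. The model of \cite{WSL} has $\mathcal R=\emptyset$. When $\mathcal R$ contains all pairs, the model is \emph{fully reciprocal}. Even then $\bm D$ need not be symmetric.

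The \emph{topology} $G$ of a network consists of the arcs $(i,j)$ with $C_{ij}>0$. The \emph{degree} $\deg(i)$ is the number of arcs with tail $i$. We group the arcs into \emph{ties}. Two opposite arcs over a pair in $\mathcal R$ form one \emph{mutual} tie, and every other arc is a tie by itself. The \emph{owners} of a tie are the tails of its arcs.

The networks with a given topology and placement form an open orthant, with one coordinate for each tie and one for each positive $A_{is}$. ``Almost every'' and ``generic'' refer to Lebesgue measure on this orthant.

\begin{Def}
A network is \emph{identifiable within} a class $\mathcal G$ of topologies if every network with the same placement, the same response and a topology in $\mathcal G$ has the same $(\bm B,\bm D)$. A network with topology $G$ is \emph{ambiguous} if it is not identifiable even within $\{G\}$.
\end{Def}

\section{The Number of Stubborn Agents}\label{sec:main}
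For $H\subseteq V$, let $e_G(H)$ count the ties whose owners all lie in $H$. For $U\subseteq V$, let $\omega_G(U)$ count the connected components of the undirected graph induced on $U$ by the mutual ties, with $\omega_G(\emptyset)=0$. Put
\[
\beta_G(H)=e_G(H)+\omega_G(V\setminus H)-\omega_G(V).
\]

\begin{Def}
The \emph{bridge density} $\kappa(G)$ is the least integer $k\ge0$ such that $\beta_G(H)\le k|H|$ for all $H\subseteq V$.
\end{Def}

Suppose that $G$ is connected and fully reciprocal. Then $\beta_G(H)+1$ counts the edges inside $H$ and the components of $G-H$, which are the bridges of $H$ in Tutte's terminology. The first count, divided by $|H|$, is the edge density. The second is the ratio that defines the inverse of toughness \cite{Chvatal}.

\begin{Observation}\label{obs:inc}
Adding an agent $v$ to $H$ increases $\beta_G(H)$ by at most $\deg(v)-1$. Equality holds if the mutual ties form a forest.
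\end{Observation}

Indeed, if $v$ has $r$ mutual ties to agents outside $H$, then $e_G$ grows by $\deg(v)-r$. The component of $v$ is replaced by at most $r$ components, and by exactly $r$ in a forest.

Thus a topology with largest degree $\Delta\ge1$ has $\kappa\le\Delta-1$, with equality for trees and for $\mathcal R=\emptyset$. The gap can be very large. A reciprocal star has $\kappa=n-2$. If a path is added through its leaves, the center alone has $\beta_G=0$ and all other degrees are at most $3$, so $\kappa\le2$.

\subsection{Identifiability Conditions}
We begin with the necessary condition.

\begin{Theorem}\label{thm:low}
Fix any $\mathcal R$, any placement, and a topology $G$ with at least one tie. If some $H\subseteq V$ satisfies
\begin{equation}\label{eq:low}
\beta_G(H)>\sum_{i\in H}\big(m-1-|\Omega_i|\big),
\end{equation}
then every network with topology $G$ is ambiguous. In particular, this holds whenever $m\le\kappa(G)+1$.
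\end{Theorem}

The proof is a dimension count and is given in Appendix~\ref{app:low}. Our main result is that, for generic weights, this count is nearly the only obstruction.

As in \cite{WSL}, we allow prior information on the support. For each $i$, let $\mathcal S_i\subseteq V\setminus\{i\}$ be a set of candidate neighbors. A topology is \emph{admissible} if $j\in\mathcal S_i$ for each of its arcs $(i,j)$.

\begin{Theorem}\label{thm:up}
Fix any $\mathcal R$ and an integer $k\ge0$. Suppose that the placement satisfies
\begin{equation}\label{eq:hall}
\Big|\bigcup_{j\in S}\Omega_j\setminus\Omega_i\Big|\ge|S|\quad\text{for all } i\in V\text{ and } S\subseteq\mathcal S_i\text{ with }|S|\le2k+3 .
\end{equation}
Then for every admissible topology $G$, almost every network with topology $G$ is identifiable within the class of admissible topologies $G'$ with $\kappa(G')\le k$.
\end{Theorem}

The proof is in Appendix~\ref{app:up}. Discarding the coordinates in $\Omega_i$ at agent $i$ is the erasure idea of \cite{WSL}, and \eqref{eq:hall} is a minimal expansion condition in the sense of \cite{Khaj}. The new point is that expansion is needed only for sets of size about $2\kappa$, however large the neighborhoods are.

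The theorem does not assume $\kappa(G)\le k$. For generic weights, any admissible network with $\kappa\le k$ that fits the data therefore has the true relative trust matrices. Minimizing $\kappa$ subject to \eqref{eq:bal} takes the place of the $\ell_0$ problem in \cite{WSL}.

\subsection{Placement of the Stubborn Agents}
The following placements satisfy \eqref{eq:hall}; see Appendix~\ref{app:place}. The first is the random construction used in \cite{WSL}.

\begin{Prop}\label{prop:place}
Let $n\ge2$ and $q=2k+3$.
\begin{enumerate}
\item Let the $\Omega_i$ be independent uniform $d$-element subsets of $[m]$, where $(q+d)n^{3/d}\le m\le n$. With probability at least $1-1/(n-1)$, condition \eqref{eq:hall} holds for $\mathcal S_i=V\setminus\{i\}$. The lower bound on $m$ is met by
\begin{equation}\label{eq:choice}
d=\big\lceil\sqrt{3q\log n}+6\log n\big\rceil,\qquad m=q+2d .
\end{equation}
\item Let $\kappa(G)\le k$, and let $\mathcal S_i$ be the set of neighbors of $i$ in $G$. Then \eqref{eq:hall} holds for some placement in which $m$ is the power of two in $[4q,8q)$.
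\end{enumerate}
\end{Prop}

If \eqref{eq:choice} gives $m>n$, we use instead $m=n$ and $\Omega_i=\{i\}$, which always satisfies \eqref{eq:hall}.

\emph{\textbf{Case 1: known topology ---}} Let $m(G)$ be the least $m$ for which some placement makes almost every network with topology $G$ identifiable within $\{G\}$. The three results above give the following.

\begin{Corollary}\label{cor:known}
For any $\mathcal R$ and any topology $G$ with at least one tie, writing $\kappa=\kappa(G)$,
\[
\kappa+2\le m(G)\le\min\big\{16\kappa+23,\ 2\kappa+O(\sqrt{\kappa\log n}+\log n)\big\}.
\]
\end{Corollary}

In this case an identifiable network is recovered by linear programming. Equations \eqref{eq:bal} are linear and homogeneous in the weights, and any solution with all weights at least $1$ yields $(\bm B,\bm D)$.

\emph{\textbf{Case 2: unknown topology ---}} Let $\mathcal G_k$ be the class of topologies on $V$ with $\kappa\le k$. Let $m(n,k)$ be the least $m$ for which a single placement makes almost every network, on every $G\in\mathcal G_k$, identifiable within $\mathcal G_k$.

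\begin{Theorem}\label{thm:class}
In the fully reciprocal model with $1\le k<n/2$,
\[
\max\{2k+1,\ \log_2n\}\le m(n,k)\le2k+O(\sqrt{k\log n}+\log n).
\]
Hence $m(n,k)=\Theta(k+\log n)$, and $m(n,k)=(2+o(1))k$ when $k/\log n\to\infty$. The upper bound holds for every $\mathcal R$.
\end{Theorem}

For generic weights, the rule ``twice the largest degree'' thus becomes ``twice the bridge density''. The guarantee of \cite{WSL} is stated for all weights that give the stubborn agents enough trust. The next example shows that no such condition can replace genericity here.

\begin{Prop}\label{prop:all}
In the fully reciprocal model, fix any placement with $m\le n-2$ and any $\tau<1$. There is an ambiguous connected network with $\kappa\le2$ in which every agent places total relative trust at least $\tau$ in its stubborn agents, divided equally among them.
\end{Prop}

Theorem~\ref{thm:class} and Proposition~\ref{prop:all} are proved in Appendix~\ref{app:ex}.

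\begin{Remark}
The leading constants $1$ and $2$ in Corollary~\ref{cor:known} cannot be improved. A reciprocal star has $m(G)=n=\kappa+2$. A reciprocal clique on $2k+1$ agents has $\kappa\le k$ and $m(G)=2k+1$, by Appendix~\ref{app:ex}.
\end{Remark}

\section{Sensing of Scale-Free Networks}\label{sec:pa}
We use the sequential preferential attachment model \cite{BBCS,GaS} with a fixed integer $\ell\ge1$ and a fixed $\delta>-\ell$. Agent $2$ is joined to its parent, agent $1$, by $\ell$ edges. Each agent $t\ge3$ then picks $\ell$ parents in $[t-1]$, one at a time and with repetition allowed. Each pick adds an edge, and is made with probability proportional to the current number of incident edges plus $\delta$. Merging parallel edges at time $n$ gives a connected graph $G_n$.

The degree exponent is $\gamma=3+\delta/\ell$, and $\delta=0$ is the BA model. Put
\[
\theta=\frac{\ell+\delta}{2\ell+\delta}=\frac{\gamma-2}{\gamma-1}\in(0,1).
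\]

\begin{Theorem}\label{thm:pa}
In the fully reciprocal model,
\[
\kappa(G_n)=\begin{cases}O_P(\log n),&\ell\theta\ge1,\\ \Theta_P(n^{1-\ell\theta}),&\ell\theta<1 .\end{cases}
\]
If instead $\mathcal R=\emptyset$ and each edge carries two unrelated weights, then $\kappa(G_n)=\Omega_P(n^{1-\theta})$.
\end{Theorem}

The proof is in Appendix~\ref{app:pa}. The same orders hold for the number of stubborn agents. By Theorem~\ref{thm:low}, the lower bounds apply to all weights and all placements, even with known topology. By Theorem~\ref{thm:up}, the upper bounds are attained for generic weights by a random placement, within $\mathcal G_k$ for a $k$ of the stated order.

The condition $\ell\theta\ge1$ is equivalent to $(\ell-1)(\gamma-2)\ge1$. BA graphs with $\ell=2$, the topology simulated in \cite[Section~V]{WSL}, lie exactly on this boundary. For them, reciprocity reduces the requirement from at least order $\sqrt n$ to at most order $\log n$. For $\ell=1$ the requirement remains of order $\sqrt n$.

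\begin{Remark}
Choice \eqref{eq:choice} lets $d$ grow with $n$, whereas \cite{WSL} keeps it constant. With $d=7$, Proposition~\ref{prop:place} still gives $m=O_P(n^{3/7}\log n)$ for BA graphs with $\ell\ge2$ and generic reciprocal weights. This is of smaller order than the largest degree.
\end{Remark}

\section{Conclusions}
For noiseless data and generic weights, the bridge density determines the number of stubborn agents that a social RADAR needs. It does so up to a constant factor when the topology is known, with an additional logarithmic term when it is not. Under reciprocity, hubs are costly only if they are densely tied to one another or if deleting them breaks the network into many pieces per hub.

Two questions remain open. We do not have an efficient algorithm that attains Theorem~\ref{thm:up} for unknown topologies, and we have not bounded the sensitivity of the solution to noise.

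\appendices

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Fix a network $(\bm C,\bm A)$ with topology $G$ and response $\bm X$. Consider real pairs $(\bm C',\bm A')$ that satisfy \eqref{eq:rec} and vanish wherever $(\bm C,\bm A)$ does. Let $\mathcal L_H$ be the linear space of those pairs whose $i$th row is a multiple of the $i$th row of $(\bm C,\bm A)$ for every $i\notin H$.

Since $\bm a_i\neq\bm0$, the multipliers are determined by the pair. By \eqref{eq:rec}, they are constant on each component counted by $\omega_G(V\setminus H)$, and they are otherwise free. They determine every tie with an owner outside $H$. The remaining ties, and the entries $A'_{is}$ with $i\in H$ and $s\in\Omega_i$, are free. Therefore
\[
\dim\mathcal L_H=\omega_G(V\setminus H)+e_G(H)+\sum_{i\in H}|\Omega_i|,\qquad \dim\mathcal L_\emptyset=\omega_G(V).
\]

Now impose \eqref{eq:bal} on $(\bm C',\bm A')\in\mathcal L_H$, keeping $\bm X$ fixed. For $i\notin H$ it holds automatically. For $i\in H$ it gives at most $m-1$ linear conditions, because the coordinates of its left side sum to zero. By \eqref{eq:low}, the solution space has dimension greater than $\omega_G(V)$. It thus contains a pair $(\bm C',\bm A')\notin\mathcal L_\emptyset$.

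For small $\epsilon>0$, the pair $(\bm C+\epsilon\bm C',\bm A+\epsilon\bm A')$ is a network with the same topology, placement and response. One of its rows is not proportional to the original row, so its relative trust matrices differ.

Finally, let $m\le\kappa(G)+1$. The right side of \eqref{eq:low} is at most $(\kappa(G)-1)|H|$. If $\kappa(G)\ge1$, some $H$ satisfies \eqref{eq:low} by the minimality of $\kappa(G)$. If $\kappa(G)=0$, take $H=\{i\}$ for an owner $i$ of a tie. Either $i$ has a mutual tie and $\omega_G(V\setminus H)\ge\omega_G(V)$, or $e_G(H)\ge1$ and $\omega_G(V\setminus H)=\omega_G(V)-1$. In both cases $\beta_G(H)\ge0>-1$. \done

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
There are finitely many topologies, so we may fix the true topology $G$ and a competing topology $G'$ with $\kappa(G')\le k$, both admissible. Let $E$ and $E'$ be their arc sets. Since $\mathcal R$ is common to both, each tie of $G$ is either a tie of $G'$ or has no arc in $E'$.

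Call a tie \emph{shared} if it is a mutual tie of both topologies. Let $G_0[U]$ be the undirected graph induced on $U$ by the shared ties, and let $\omega_0(U)$ be its number of components. Let $E'(U)$ be the set of arcs of $G'$ with tail in $U$.

\begin{Def}\label{def:light}
A set $U\subseteq V$ is \emph{light} if there is a set $I\subseteq E'(U)$ such that:
\begin{itemize}
\item[(a)] each agent is the tail of at most $k+1$ arcs of $I$;
\item[(b)] each tie of $G'$ with an owner in $U$ has an arc in $I$;
\item[(c)] the ties with two arcs in $I$ are shared, and form a spanning tree in each component of $G_0[U]$.
\end{itemize}
\end{Def}

The proof has three parts. We find a light set, show that the competitor is correct on any light set, and deduce that the set we found is all of $V$.

\subsection{Finding a Light Set}
This step is a variant of the classical link between toughness and spanning trees of small degree \cite{Win}. We use Edmonds' matroid intersection theorem \cite{Edmonds}: for two matroids on a finite set $N$ with rank functions $r_1$ and $r_2$, the largest common independent set has size $\min_{F\subseteq N}\{r_1(F)+r_2(N\setminus F)\}$.

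\begin{Prop}\label{prop:light}
Every maximizer $U\subseteq V$ of
\[
f(U)=e_{G'}(V\setminus U)+\omega_0(U)+k|U|
\]
is light.
\end{Prop}

\pf Build a multigraph $\Gamma$ whose nodes are the agents, the ties of $G'$, and one extra node $o$. Each arc $(i,j)\in E'$ gives one edge of $\Gamma$. This edge joins the tie containing $(i,j)$ to $i$ if the tie is shared, and to $o$ otherwise. Let $r_1$ be the rank function of the graphic matroid of $\Gamma$.

Within $E'(U)$, a tie with one owner in $U$ gives a pendant edge. An unshared tie with two owners in $U$ gives two parallel edges to $o$. The remaining edges form a subdivision of $G_0[U]$. So the maximal forests in $E'(U)$ are exactly the sets satisfying (b) and (c). If $G'$ has $t$ ties, their common size is
\[
\rho(U)=\big(t-e_{G'}(V\setminus U)\big)+\big(|U|-\omega_0(U)\big)=t+(k+1)|U|-f(U).
\]

Let $r_2$ be the rank function of the partition matroid defined by (a), and let $U$ maximize $f$. Given $F\subseteq E'(U)$, let $U'$ consist of the agents of $U$ that are tails of at most $k$ arcs of $E'(U)\setminus F$. Then
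\begin{align*}
r_1(F)+r_2(E'(U)\setminus F)&=r_1(F)+|E'(U')\setminus F|+(k+1)|U\setminus U'|\\
&\ge\rho(U')+(k+1)|U\setminus U'|\\
&=t+(k+1)|U|-f(U')\ \ge\ \rho(U).
\end{align*}
By Edmonds' theorem, some maximal forest in $E'(U)$ satisfies (a). \done

\subsection{The Competitor Is Correct on a Light Set}
\begin{Prop}\label{prop:local}
Let $U$ be light. For almost every network with topology $G$, any network with topology $G'$ and the same placement and response has $D'_{ij}=D_{ij}$ for all $i\in U$ and $j\in V$.
\end{Prop}

\pf \emph{Step 1: a linear system.} Introduce an unknown $\lambda_i$ for each $i\in U$, and an unknown weight for each tie of $G'$ with an owner in $U$. For $i\in U$, let $w_{ij}$ denote the unknown of the tie containing $(i,j)$, with $w_{ij}=0$ if $(i,j)\notin E'$. Let $\Sigma(\bm C,\bm X)$ be the homogeneous system
\begin{equation}\label{eq:sys}
\sum_jM_{ij}X_{js}=0\quad(i\in U,\ s\notin\Omega_i),\qquad\text{where } M_{ij}=w_{ij}-\lambda_iC_{ij}.
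\end{equation}

Suppose that $(\bm C,\bm A)$ and $(\bm C',\bm A')$ have topologies $G$ and $G'$ and the same response $\bm X$. For $s\notin\Omega_i$, equation \eqref{eq:bal} gives $\sum_jC_{ij}X_{js}=\pi_iX_{is}$ and $\sum_jC'_{ij}X_{js}=\pi'_iX_{is}$. Hence $w_{ij}=C'_{ij}$, $\lambda_i=\pi'_i/\pi_i$ solves \eqref{eq:sys}, and for this solution $M_{ij}=\pi_i'(D'_{ij}-D_{ij})$. It suffices to show that, generically, every solution has $\bm M=\bm0$.

Call a component $K$ of $G_0[U]$ \emph{covered} if every arc of $G$ with tail in $K$ belongs to $E'$. Let $p$ be the number of covered components. For a covered $K$, let $\lambda$ be the indicator of $K$. Let $w$ agree with $\bm C$ on the ties of $G$ with an owner in $K$, and vanish elsewhere. Any mutual tie among these is shared, so it has no owner in $U\setminus K$. Thus $\bm M=\bm0$.

This gives $p$ independent solutions with $\bm M=\bm0$. It remains to prove that the solution space generically has dimension at most $p$.

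\emph{Step 2: a test point.} Let $S\subseteq\mathcal S_i$ with $|S|\le2k+3$. By \eqref{eq:hall} and Hall's theorem, the sets $\Omega_j\setminus\Omega_i$, $j\in S$, have distinct representatives. So some minor of $\bm A$ with rows $S$ and columns outside $\Omega_i$ is a nonzero polynomial in the entries $A_{js}$, $s\in\Omega_j$. Choose positive entries at which none of these finitely many polynomials vanishes, and normalize the rows to sum to one. The resulting matrix $\bm A^\circ$ has the following property.
\begin{itemize}
\item[(P1)] For each $i$, any $2k+3$ or fewer of the rows $\bm a_j^\circ$, $j\in\mathcal S_i$, are linearly independent on the coordinates outside $\Omega_i$.
\end{itemize}

Take $I$ from Definition~\ref{def:light}, and let $T$ be the forest in (c). Define $\bm C^\circ$ by giving weight $1$ to the ties of $T$, positive weights to the ties of $G$ that are absent from $G'$, and weight $0$ to everything else. Put
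\[
\bm g_i=\sum_{j:(i,j)\in E\setminus E'}C^\circ_{ij}\,\bm a^\circ_j .
\]
We choose the positive weights so that the following holds.
\begin{itemize}
\item[(P2)] If $i$ is the tail of an arc of $E\setminus E'$, then $\bm g_i$ together with any $2k+2$ or fewer of the rows $\bm a^\circ_j$, $(i,j)\in E'$, is linearly independent on the coordinates outside $\Omega_i$.
\end{itemize}
Each instance of (P2) follows from the nonvanishing of a minor, which is a polynomial in these weights. By (P1), some such minor is nonzero when one absent tie owned by $i$ has weight $1$ and the others have weight $0$. Generic positive weights therefore satisfy all instances.

\emph{Step 3: solving at the test point.} Take a solution of $\Sigma(\bm C^\circ,\bm A^\circ)$. For each $i\in U$,
\begin{equation}\label{eq:test}
\sum_{j:(i,j)\in E'}M_{ij}\,\bm a^\circ_j-\lambda_i\bm g_i=\bm0\quad\text{on the coordinates outside }\Omega_i .
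\end{equation}
Call an arc $(i,j)\in E'(U)$ \emph{active} if $M_{ij}\ne0$, and let $J$ be the set of tails of active arcs.

Suppose that an active arc $(i,j)$ is not in $I$. By (b), its tie is mutual and $(j,i)\in I$, so $j\in U$. This tie is not in $T$, so it has weight zero in $\bm C^\circ$. Hence $M_{ji}=w_{ji}=w_{ij}=M_{ij}\neq0$, and $j\in J$.

Every active arc is therefore an arc of $I$ with tail in $J$, or the reverse of one. By (a), there are at most $(2k+2)|J|$ active arcs. If $J\ne\emptyset$, some $i\in J$ is the tail of between $1$ and $2k+2$ of them. Then \eqref{eq:test} contradicts (P2), or contradicts (P1) if $i$ has no arc in $E\setminus E'$. So $J=\emptyset$.

It follows that $w_{ij}=\lambda_iC^\circ_{ij}$ on $E'(U)$, so $\lambda$ determines $w$. Along each tie of $T$ we get $\lambda_i=w_{ij}=\lambda_j$, so $\lambda$ is constant on each component of $G_0[U]$. By \eqref{eq:test} and (P2), it vanishes on the components that are not covered. The solution space of $\Sigma(\bm C^\circ,\bm A^\circ)$ thus has dimension at most $p$.

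\emph{Step 4: generic networks.} Let $\bm X_\epsilon$ be the response of $(\epsilon\bm C^\circ,\bm A^\circ)$. As $\epsilon\downarrow0$, we have $\bm X_\epsilon\to\bm A^\circ$. Rank cannot drop under small perturbations, so for some $\epsilon>0$ the solution space of $\Sigma(\bm C^\circ,\bm X_\epsilon)$ has dimension at most $p$. The same holds for $\Sigma(\epsilon\bm C^\circ,\bm X_\epsilon)$, which differs only by a rescaling of $\lambda$. Some nonzero minor of its coefficient matrix certifies this.

Regard this minor as a function of the weights on $G$, with $\bm X$ the corresponding response. It is a polynomial divided by a power of $\det(\mathrm{Diag}(\bm\pi)-\bm C)$. By strict diagonal dominance, this determinant is nonzero on the open orthant and at the point $(\epsilon\bm C^\circ,\bm A^\circ)$ of its closure. The polynomial is nonzero at that point, so it is nonzero almost everywhere. \done

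\subsection{Completing the Proof}
Among the maximizers of $f$, let $U$ have the largest size. This choice does not depend on the weights, and $U$ is light by Proposition~\ref{prop:light}. Take a network with topology $G$ outside the null set of Proposition~\ref{prop:local}, and suppose that a network with topology $G'$ has the same response.

The agents of $U$ then have the same arcs in $G$ and $G'$, so $\omega_0(U)=\omega_{G'}(U)$. Using $\kappa(G')\le k$ and $\omega_{G'}(V)\le\omega_0(V)$, we obtain
\[
f(U)=\beta_{G'}(V\setminus U)+\omega_{G'}(V)+k|U|\le kn+\omega_0(V)=f(V).
\]
So $V$ also maximizes $f$, and $U=V$. Proposition~\ref{prop:local} gives $\bm D'=\bm D$, and hence $\bm B'=\bm B$. \done

\section{Proof of Proposition~\ref{prop:place}}\label{app:place}
1) Suppose that \eqref{eq:hall} fails for $i$ and $S$, with $|S|=t\in[q]$. Then some $Z\subseteq[m]$ of size $t-1$ satisfies $\Omega_j\subseteq\Omega_i\cup Z$ for all $j\in S$. For fixed $i$, $S$ and $Z$, conditionally on $\Omega_i$, this has probability at most $((q+d)/m)^{dt}\le n^{-3t}$. There are at most $n\cdot n^t\cdot m^{t-1}\le n^{2t}$ triples. The failure probability is thus at most $\sum_{t\ge1}n^{-t}=1/(n-1)$.

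For \eqref{eq:choice}, we have $d^2\ge d\sqrt{3q\log n}+6d\log n\ge3m\log n$. Hence
\[
\log\frac m{q+d}=-\log\Big(1-\frac dm\Big)\ge\frac dm\ge\frac{3\log n}d .
\]

2) Since $\omega_G(V)\le\omega_G(V\setminus H)+|H|$, every $H$ satisfies $e_G(H)\le(k+1)|H|$. So every nonempty subgraph of the undirected graph underlying $G$ has a vertex of degree at most $2k+2$. This graph therefore has a proper coloring with $q$ colors.

Let $m=2^r$, and identify the stubborn agents with $\mathbb F_2^r$. Represent the colors by distinct nonzero vectors. If agent $i$ has color $u$, set $\Omega_i=\{s:\langle u,s\rangle=1\}$. Adjacent agents have linearly independent colors, so $|\Omega_j\setminus\Omega_i|=m/4\ge q$. This implies \eqref{eq:hall}. \done

\section{Proofs of Theorem~\ref{thm:class} and Proposition~\ref{prop:all}}\label{app:ex}
The upper bound in Theorem~\ref{thm:class} follows from Theorem~\ref{thm:up} and Proposition~\ref{prop:place}. For each lower bound, we exhibit a connected topology in $\mathcal G_k$ on which every network is ambiguous.

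\emph{The bound $2k+1$.} Take a clique $K$ on $2k+1$ agents, and attach the other agents, if any, as a path hanging from one of its members. If $H\subset K$ has size $h\in[2k]$, then $\beta_G(H)\le\binom h2+1\le kh$. Also $\beta_G(K)\le\binom{2k+1}2=k|K|$. Each path agent adds at most $1$ by Observation~\ref{obs:inc}, so $\kappa\le k$.

If $m\le2k$, there is a nonzero vector $\bm v$ supported on $K$ with $\sum_jv_j\bm x_j=\bm0$. Summing coordinates gives $\sum_jv_j=0$, so $\bm v$ has at least two nonzero entries. Add $\epsilon v_iv_j$ to $C_{ij}$ for all $i\ne j$, with $\epsilon>0$ small. This is the usual self-stress of a clique in rigidity theory. It preserves \eqref{eq:bal}, since $\sum_jv_iv_j(\bm x_j-\bm x_i)=\bm0$. It changes $\bm C$ and leaves $\bm A$ fixed, so it changes some ratio $D_{ij}/B_{is}$.

\emph{The bound $\log_2n$.} If $2^m<n$, two agents $i\ne j$ have $\Omega_i=\Omega_j$. Take a path through $V$ that starts with $j,i,l$ for some third agent $l$. It has $\kappa=1$. Equation \eqref{eq:bal} at $j$ can be written as
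\[
\pi_j(\bm x_j-\bm x_i)=\sum_{s\in\Omega_i}A_{js}(\bm e_s-\bm x_i).
\]
For small $\epsilon>0$, subtract $\epsilon C_{ij}\bm a_j/\pi_j$ from $\bm a_i$, and then multiply $C_{ij}$, $C_{ji}$ and $\bm a_j$ by $1+\epsilon$. The equation at $j$ is rescaled, and the two changes in the equation at $i$ cancel. The response is the same, but $D_{ij}/D_{il}$ has changed. This proves Theorem~\ref{thm:class}. \done

\emph{Proof of Proposition~\ref{prop:all}.} Let $\bm u_j$ be the uniform probability vector on $\Omega_j$. Since $m\le n-2$, the vectors $\bm u_1,\dots,\bm u_{n-1}$ are linearly dependent. The coefficients of a dependence sum to zero. So there are disjoint nonempty sets $P,Q\subseteq[n-1]$ and numbers $\mu_j>0$ with
\[
\sum_{j\in P}\mu_j=\sum_{j\in Q}\mu_j=1,\qquad\sum_{j\in P}\mu_j\bm u_j=\sum_{j\in Q}\mu_j\bm u_j=:\bm u .
\]

Let $\eta>0$. Join agent $n$ to each $j\in P\cup Q$ with weight $\eta\mu_j$. Add a path through $P$, a path through $Q$, and a path from agent $n$ through any remaining agents, all with weights $\eta$. Set $\bm a_j=\mu_j\bm u_j$ on $P\cup Q$ and $\bm a_j=\bm u_j$ elsewhere. For small $\eta$, every row of $\bm B$ sums to at least $\tau$. We have $\beta_G(\{n\})\le2$, and all other agents have degree at most $3$. Thus $\kappa\le2$ by Observation~\ref{obs:inc}.

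Put $\bm y_P=\sum_{j\in P}\mu_j\bm x_j$, and define $\bm y_Q$ likewise. When \eqref{eq:bal} is summed over $P$, the path terms cancel, leaving
\[
\eta(\bm x_n-\bm y_P)+(\bm u-\bm y_P)=\bm0 .
\]
The same equation holds for $Q$, so $\bm y_P=\bm y_Q$. The sets $P$ and $Q$ therefore contribute the same vector $\eta(\bm y_P-\bm x_n)$ to \eqref{eq:bal} at agent $n$.

Multiply all ties and stubborn weights of the agents in $P$ by $3/2$, and those of the agents in $Q$ by $1/2$. Every balance equation is preserved, while $D_{nj}/D_{nl}$ is tripled for $j\in P$ and $l\in Q$. \done

\section{Proof of Theorem~\ref{thm:pa}}\label{app:pa}
We use the P\'olya urn representation \cite[Theorem~2.1]{BBCS}, in the form stated for all $\delta>-\ell$ in \cite[Section~3.1]{GaS}. Let $\psi_1=1$, and let
\[
\psi_j\sim\mathrm{Beta}\big(\ell+\delta,\ (2j-3)\ell+(j-1)\delta\big),\qquad j\ge2,
\]
be independent. The graph can be generated so that, given $\psi$, all picks are independent, and each pick of agent $t$ equals $j<t$ with probability
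\[
p_{tj}=\psi_j\prod_{j<i<t}(1-\psi_i).
\]

\emph{Preliminary estimates.} The Beta moments give $\mathbb E\psi_j=\theta/j+O(j^{-2})$ and $\mathbb E\psi_j^r=O(j^{-r})$ for each fixed integer $r\ge1$. Hence $\sum_j(\psi_j-\theta/j)$ and $\sum_j\psi_j^2$ converge almost surely. It follows that $t^\theta\prod_{i=2}^t(1-\psi_i)$ has a positive finite limit. Put $\xi_j=j\psi_j$. This limit and Kolmogorov's strong law show that, almost surely,
\begin{equation}\label{eq:polya}
p_{tj}\asymp\xi_j\,j^{\theta-1}t^{-\theta}\quad(1\le j<t),\qquad\sum_{j\le t}\xi_j^r\lesssim t\quad(t\ge1).
\end{equation}

From now on we condition on such a $\psi$. The constants in $\asymp$, $\lesssim$ and $\gtrsim$ may depend on $\psi$, $\ell$, $\delta$ and $r$, but on nothing else. An $O_P$ or $\Omega_P$ bound that holds conditionally for almost every $\psi$ also holds unconditionally, by Fatou's lemma and dominated convergence.

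Let $H\subseteq V$ have size $h\ge1$, and fix $r$ with $r(1-\theta)>1$. Summing over dyadic blocks with \eqref{eq:polya} gives
\[
\sum_{j\le h}\xi_jj^{\theta-1}\lesssim h^\theta,\qquad\sum_{j>h}\big(\xi_jj^{\theta-1}\big)^r\lesssim h^{1-r(1-\theta)} .
\]
By H\"older's inequality, the sum of $\xi_jj^{\theta-1}$ over the $j\in H$ with $j>h$ is $\lesssim h^{1-1/r}h^{1/r-(1-\theta)}=h^\theta$. Therefore, uniformly in $H$ and $t$,
\begin{equation}\label{eq:mass}
\sum_{j\in H,\ j<t}p_{tj}\lesssim(h/t)^\theta .
\end{equation}

\emph{Upper bound.} Let $N(H)$ count the agents $t\in\{2,\dots,n\}$ whose parents all lie in $H$. The oldest agent of a component of $G_n-H$ is either agent $1$ or is counted by $N(H)$. Also $e_{G_n}(H)\le\ell h$. Hence $\beta_{G_n}(H)\le\ell h+N(H)$.

Put $L_n=n^{1-\ell\theta}+\log n$. The variable $N(H)$ is a sum of independent indicators, and \eqref{eq:mass} gives
\[
\mathbb EN(H)\lesssim h+\sum_{h<t\le n}(h/t)^{\ell\theta}\lesssim hL_n .
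\]
Here the sum is at most $h\log n$ if $\ell\theta\ge1$, and is $\lesssim h^{\ell\theta}n^{1-\ell\theta}$ otherwise.

The Chernoff bound states that $\Pr(N(H)\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EN(H)$. So $\Pr(N(H)\ge chL_n)\le n^{-2h}$ for a large enough $c=c(\psi)$. There are at most $n^h$ sets of size $h$. A union bound gives $\kappa(G_n)\le\lceil\ell+cL_n\rceil$ with probability tending to one.

\emph{Lower bound for $\ell\theta<1$.} We count late agents without children, an argument also used to rule out perfect matchings in \cite{Frieze}. Take $H=[\ell]$, fix $\epsilon\in(0,1/2)$, and let $W=\{t:(1-\epsilon)n<t\le n\}$.

By \eqref{eq:polya}, each $t\in W$ has all its parents in $H$ with probability $\asymp n^{-\ell\theta}$, independently of the others. With probability tending to one, at least $2c'\epsilon n^{1-\ell\theta}$ agents of $W$ do so, where $c'=c'(\psi)>0$.

An agent $t\in W$ is picked by a later agent with probability at most $\ell\sum_{t<t'\le n}p_{t't}\lesssim\epsilon\xi_t$, independently of its own picks. The expected number of agents in $W$ that have all their parents in $H$ and are also picked later is therefore
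\[
\lesssim\epsilon n^{-\ell\theta}\sum_{t\in W}\xi_t\lesssim\epsilon^{3/2}n^{1-\ell\theta}
\]
for large $n$, by the Cauchy--Schwarz inequality and \eqref{eq:polya} with $r=2$. By Markov's inequality, this number exceeds $c'\epsilon n^{1-\ell\theta}$ with probability $\lesssim\sqrt\epsilon$.

Outside these failure events, $G_n-H$ has at least $c'\epsilon n^{1-\ell\theta}$ isolated agents, so $\kappa(G_n)\ge(c'\epsilon n^{1-\ell\theta}-1)/\ell$. As $\epsilon$ is arbitrary, $\kappa(G_n)=\Omega_P(n^{1-\ell\theta})$.

\emph{The case $\mathcal R=\emptyset$.} Here $\kappa=\Delta-1$. Each agent $t\ge2$ is adjacent to agent $1$ with probability at least $p_{t1}\gtrsim t^{-\theta}$, independently of the others. Thus $\Delta\gtrsim n^{1-\theta}$ with probability tending to one. \done

\end{document}
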